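\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{Universal Monotone Learning with Rectified Wire Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elser, Schmidt and Yedidia proved that a Boolean circuit of $M$ gates can be represented with $5M$ rectifiers and positive weights. They also gave a monotone training algorithm, sequential deactivation (SDA), but their learning guarantee requires $2^N$ hidden nodes for $N$ variables and a limit of vanishing weights. We strengthen both results. First, $2M+2$ rectifiers suffice, while more than $M/2$ can be necessary. Second, networks of linear size can be trained, and training can carry out any deterministic online learning algorithm. For every learner that makes at most $T$ mistakes and is computed by $M$ gates, we construct a rectified wire network with $O(M+N(T+1))$ edges on which unmodified SDA, started from zero bias, makes at most $T+2$ mistakes on any data sequence. With a polynomial increase in size, all hidden nodes can have weight $1/2$, so that the learner is specified by the graph alone. A converse holds, and characterizes the classes that SDA learns on networks of polynomial size. These include the parity functions, for which the shallow limit of the model needs exponential size.
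\end{abstract}

A learning machine whose parameters move in only one direction would seem to be at a serious disadvantage. It cannot erase anything, and whatever it did in response to its first few examples stays with it. The rectified wire networks of \citet{ESY} are machines of this kind. Their weights are positive and fixed, and their biases start at zero and increase from one item to the next. On any given input, therefore, every node value can only fall as training proceeds.

Those authors proved two theorems on what such networks can do with Boolean functions of $N$ variables. The first (their Theorem 1.1 and Corollary 1.3) is about representation: a circuit of $M$ gates can be realized with $5M$ rectifier gates, or with $7M$ hidden nodes, if the biases are set by hand. The second (their Theorem 5.3) is about learning: their SDA algorithm learns any function on a network with $2^N$ hidden nodes, in the limit where the hidden weights vanish. In that limit only the last layer of biases matters. Their experiments also favored this limit, and they left open whether SDA can ever make use of depth.

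We show that it can, and that irreversibility costs at most two mistakes. The standard of comparison is the mistake-bound model of \citet{Lit}, in which an adversary orders the data and the learner is charged for each wrong prediction. Every deterministic learner in this model is carried out by SDA on a network whose size is linear in the size of the learner.

The closest precedent is the theorem of \citet{AS} that stochastic gradient descent, on a suitably designed and initialized network, emulates any efficient learning algorithm. \citet{AKMSS} extended it to mini-batches, and \citet{CRW} and \citet{Wel} gave other encodings of computation in gradient descent. From the first two papers we take the general plan of recording data in some parameters while a protected subnetwork computes with them; the second also uses a clock. Those constructions choose the initial parameters and the learning rate, and they have weights of both signs. None of these freedoms is available here. The expressive power of networks with non-negative weights has been studied by \citet{MR} and \citet{BBHRY}, but we know of no later work that improves the two theorems above.

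Our results are as follows.

\begin{itemize}
\item A circuit of $M$ gates is represented by $2M+2$ rectifier gates, or by $2M$ hidden nodes. The bound on gates is optimal within a factor of about four.

\item A learner with $M$ gates and at most $T$ mistakes is carried out by SDA, from zero bias, with $O(M+N(T+1))$ edges and at most $T+2$ mistakes. This is the main result, theorem \ref{thm:main}. Already its case $T=0$ turns the representation theorem into a statement about training.

\item The same mistake bound is achieved on networks of polynomial size whose hidden weights all equal $1/2$.

\item The classes SDA learns on networks of polynomial size, with polynomially many mistakes, are exactly those that have mistake-bounded learners of polynomial size.

\item SDA learns all parity functions with $N+2$ mistakes on one network of $O(N^3)$ edges. In the shallow limit of the expander networks of \citet{ESY}, even representing these functions takes $2^{N/4}$ nodes.
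\end{itemize}

\section{Circuits on rectified wires}\label{sec:rep}

We begin by recalling the model. Write $(a)_+=\max(0,a)$.

\begin{defn}[\citealp{ESY}]
A rectified wire network is a directed acyclic graph with a bias $b_{i\to j}$ on each edge and a weight $w_j>0$ on each non-input node. It computes
\[
y_{i\to j}=(x_i-b_{i\to j})_+,\qquad x_j=w_j\sum_{i\to j}y_{i\to j}.
\]
For an input $z\in\{0,1\}^N$, the $2N$ input nodes carry the literals $z_1,\bar z_1,\ldots,z_N,\bar z_N$. There are two output nodes, $0$ and $1$, each reachable from every input node. The remaining nodes are hidden. The network predicts $k$ when $x_k<x_{1-k}$.
\end{defn}

A \textit{rectifier gate} with bias $b$ maps its arguments $u_1,\ldots,u_p$, which are literals or earlier gates, to $(u_1+\cdots+u_p-b)_+$. The size of a Boolean circuit is its number of binary \textsc{and}/\textsc{or} gates; negations are free. As in the original construction, we avoid subtraction by computing every intermediate value together with its complement. The saving comes from postponing the sums.

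\begin{thm}\label{thm:rep}
If $f$ has a circuit of size $M$, then $f$ and $\bar f$ are computed from the literals by at most $2M+2$ rectifier gates. They are also the outputs of a rectified wire network with unit weights and at most $2M$ hidden nodes. For every $M=3p-1$ there is a function with a circuit of size $M$ that requires more than $M/2$ rectifier gates.
\end{thm}
\begin{proof}
Call a set of literals and rectifier gates a \textit{bundle} for a Boolean function $u$ if, on every input, its members take values in $\{0,1\}$ and sum to $u$. Each literal is a bundle for itself.

Let $A$ and $B$ be bundles for $u$ and $v$. Add a gate with bias $1$ whose arguments are the symmetric difference of $A$ and $B$, omitting it if that set is empty. This gate together with $A\cap B$ is a bundle for $uv$. Indeed, if some member of $A\cap B$ equals $1$, then $uv=1$ and all other members of $A\cup B$ vanish, as does the new gate. Otherwise the new gate has value $(u+v-1)_+=uv$.

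By De Morgan's laws we may assume that all binary gates of the circuit are \textsc{and} gates. Given bundles for $u,\bar u,v,\bar v$, two new gates produce bundles for $uv$ and $u\bar v$. Since
\begin{equation}\label{nand}
\overline{uv}=\bar u+u\bar v,
\end{equation}
the union of the bundles for $\bar u$ and $u\bar v$ is a bundle for $\overline{uv}$. (A member common to both is identically zero.) Thus $2M$ gates give bundles for $f$ and $\bar f$, and two gates with bias $0$ sum them.

For the wire network, these last two gates become the outputs. Every other gate that is used becomes a hidden node with bias $1$ on its outgoing edges. Missing connections from inputs to outputs are supplied by edges with bias $1$, which carry nothing.

For the lower bound we count affine pieces. Let $f$ be the \textsc{and} of $p$ disjoint three-variable \textsc{or}s, and suppose $K$ rectifier gates compute it. Replacing each $(a)_+$ by either $a$ or $0$ gives $2^K$ affine functions. All are at most $f$ on the cube, and at each point one of them equals $f$. If such a function $\alpha$ took the value $1$ at two distinct minimal true points $z,z'$, we would have
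\[
2=\alpha(z\wedge z')+\alpha(z\vee z')\le 0+1.
\]
There are $3^p$ minimal true points, so $K\ge p\log_2 3>M/2$.
\end{proof}

\section{Notation}

Superscripts index data items, as in $z^s$. The letter $\ell$ is a literal, $\bar\ell$ its complement, and $\ell(z)$ its value at $z$. Square brackets give the truth value, $0$ or $1$, of a statement.

The symbol $O(\cdot)$ hides an absolute constant. Our construction has a size parameter $n$ and two small parameters $\eps$ and $\lambda$. We write $O_n(a)$ for a quantity of absolute value at most $2^{\poly(n)}a$, where the polynomial is universal. In particular the hidden factor does not depend on $\eps$, $\lambda$ or the data. Choosing $\eps=2^{-\poly(n)}$ small enough will make every $O_n(\eps)$ term below smaller than $1/10$.

\section{Sequential deactivation and mistake bounds}\label{sec:sda}

We use SDA exactly as in Algorithm 2 of \citet{ESY}, with its ultra-conservative stopping rule. Let $(z,c)$ be a training item with label $c$. An edge is \textit{active} if $y_{i\to j}>0$ on input $z$. Define
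\[
g_c=w_c,\qquad g_{1-c}=0,\qquad g_i=w_i\sum_{i\to j\text{ active}}g_j\quad\text{for hidden }i.
\]
An \textit{iteration} raises the bias of each active edge $i\to j$ at rate $g_j$, and ends at the first moment one of these edges becomes inactive. Iterations are performed as long as $x_c>0$ and $x_c\ge x_{1-c}$. Then comes the \textit{reset}: each inactive edge receives the bias $\max(b^0_{i\to j},x_i)$, where $b^0$ denotes the biases before this item. We call the whole procedure an \textit{update} if it has at least one iteration. An inactive edge stays inactive during an update, so there are at most as many iterations as edges.

Three properties of the reset follow directly from its definition. It changes no node value on the current item. It leaves each bias between its values at the start of the update and at the end of the last iteration. After a single iteration it changes nothing, because each inactive edge then has either $b_{i\to j}=b^0_{i\to j}\ge x_i$ or $b_{i\to j}=x_i\ge b^0_{i\to j}$.

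The network makes a \textit{mistake} on $(z,c)$ if it does not predict $c$ when the item arrives. Ties count as mistakes. We compare it with learners that remember their own mistakes.

\begin{defn}\label{def:learner}
A learner with budget $T$ is a Boolean circuit with inputs $z,z^1,\ldots,z^T\in\{0,1\}^N$ and outputs $h_0,\ldots,h_T$, with no path to $h_s$ from $z^{s+1},\ldots,z^T$. It learns a function $f\colon Z\to\{0,1\}$, where $Z\subseteq\{0,1\}^N$, if there are no items $z^1,\ldots,z^{T+1}\in Z$ with
\[
h_{s-1}(z^1,\ldots,z^{s-1};z^s)\ne f(z^s)\quad\text{for all } s=1,\ldots,T+1.
\]
\end{defn}

Any deterministic online algorithm with mistake bound $T$ takes this form. Let $h_s$ be its prediction on $z$ after it has been shown $z^1,\ldots,z^s$, each with the label opposite to the one it predicted. If circuits of size $M_0$ make a prediction and update the state of the algorithm, the learner has size $O((T+1)M_0)$.

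\begin{thm}\label{thm:main}
Given a learner with budget $T$ and size $M$, let $n=M+N(T+1)$. In time $\poly(n)$ one can construct a rectified wire network with the following property. For every $f\colon Z\to\{0,1\}$ that the learner learns, and every sequence of items $(z,f(z))$ with $z\in Z$, SDA started from zero bias makes at most $T+2$ mistakes. The output weights are $1$, and the network may be taken to have either
\begin{enumerate}
\item[(a)] $O(n)$ edges and rational weights of $\poly(n)$ bits, or
\item[(b)] $\poly(n)$ edges and weight $1/2$ at every hidden node.
\end{enumerate}
\end{thm}

The network depends on the learner but not on $f$. We build it in section \ref{sec:net}, prove part (a) in section \ref{sec:train}, and prove part (b) in section \ref{sec:uniform}.

\section{Clocked networks}\label{sec:net}

Three obstacles shape the construction. At zero bias the network is linear, so training must create the logic gates before it can use them. Node values never rise, so a fresh piece of memory cannot be switched on when it is needed. Finally, SDA decides for itself when to stop.

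We address the first obstacle by choosing the biases we want and running the first update backward in time. For the second, all memory is written from the beginning, and an item is recorded by when the writing stops. For the third, we insert an intermediate hypothesis between successive hypotheses of the learner.

Add one more stored item $z^0$, and extend the learner's circuit to compute $H_0,\ldots,H_{2T+2}$, where $H_0=0$ and, for $0\le s\le T$,
\begin{equation}\label{hyp}
H_{2s+2}(z)=h_s(z^1,\ldots,z^s;z),\qquad
H_{2s+1}(z)=\begin{cases}H_{2s}(z),&z=z^s\\ H_{2s+2}(z),&z\ne z^s.\end{cases}
\end{equation}
The extended circuit has size $O(n)$, and for $r\le 2s+2$ the output $H_r$ is reached only from $z,z^0,\ldots,z^s$. Hypothesis $H_r$ is given an expiry time $e_r$ and a priority $\rho_r$:
\[
e_{2s}=4s+3,\qquad e_{2s+1}=4s+4,\qquad \rho_r=\eps^{r+3}.
\]
Here $\eps$ is a power of $1/2$. We also set $\delta=\eps\rho_{2T+2}$, $t_{\max}=4T+6$ and $L=t_{\max}+2$.

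We first describe the network in terms of \textit{units}. A unit $v$ has a value
\[
X_v=\Big(\sum_u a_{vu}X_u-\beta_v\Big)_+,
\]
where $u$ runs over some literals and earlier units, $a_{vu}>0$, and the \textit{threshold} $\beta_v$ may have either sign. In the following list the name of a unit also denotes its value, and the constant term is $-\beta_v^*$, which defines the \textit{design threshold} $\beta_v^*$.

\begin{itemize}
\item The \textit{clock}, \textit{starter} and \textit{pedestal} are
\[
C=(L)_+,\qquad U=(0)_+,\qquad P=(2C-2L+2)_+.
\]

\item For $0\le s\le T+1$, \textit{register} $s$ has a \textit{cell}, a \textit{selector} and a \textit{reader} for each literal $\ell$:
\[
m_{s\ell}=(4s+3)_+,\qquad
S_{s\ell}=(\eps\, m_{s\ell}+\ell+C-L+4s+1)_+,\qquad
R_{s\ell}=(m_{s\bar\ell}-1)_+.
\]

\item Each value in the extended circuit is represented by two signals, one for the value and one for its complement. For $z$ these are the literals, and for $z^s$ they are the readers of register $s$. A negation swaps the two signals, and \textsc{or} gates are removed by De Morgan's laws. Following \eqref{nand}, an \textsc{and} gate with input pairs $(u,\bar u)$ and $(u',\bar u')$ gets three \textit{logic units}
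\[
A=(u+u'+P-1)_+,\qquad B=(u+\bar u'+P-1)_+,\qquad \bar A=(\bar u+B)_+,
\]
and has the output pair $(A,\bar A)$.

\item For $1\le r\le 2T+2$ and $k\in\{0,1\}$, let $Y_{rk}$ be the signal for $[H_r\ne k]$. The \textit{votes} are
\[
V_{rk}=(5Y_{rk}+P+C-L+e_r-5)_+,\qquad V_{01}=(C-L+3)_+.
\]
There is no unit $V_{00}$; we read that symbol as $0$.
\end{itemize}
Logic units and readers from which no vote can be reached are deleted. The outputs are to be
\begin{equation}\label{out}
x_k=C+\eps\sum_{s,\ell}S_{s\ell}+\sum_{r=0}^{2T+2}\rho_r\,(2V_{rk}+V_{r,1-k})+[k=0]\,U.
\end{equation}
Every design threshold is at most $2L$. At the design thresholds we have $P=2$, and so every unit except $U$ has value at least $1$ on every input. This is the purpose of the pedestal, since an update cannot raise a bias above the signal that arrives on the current item.

We now run the first update backward. Give each unit a \textit{plasticity} $\eta_v$, equal to $\eps^{-2}$ for cells and $1$ otherwise. Let $G_v^*$ be the sum, over all paths of units from $v$ to output $0$, of the product of the coefficients along the path. Put $\nu_v=\eta_vG_v^*$. A cell has $G_v^*=\eps^2+O_n(\eps^3)$. Every other unit has a path to output $0$ on which the last coefficient is at least $\rho_{2T+2}$ and the others are at least $1$. Hence
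\[
\rho_{2T+2}\le\nu_v=O_n(1),\qquad \nu_U=1.
\]
Define
\[
t_0=3L/\rho_{2T+2},\qquad \theta_v=t_0\nu_v-\beta_v^*,
\]
so that $L\le\theta_v=O_n(t_0)$. A threshold that starts at $-\theta_v$ and rises at rate $\nu_v$ arrives at $\beta_v^*$ after time $t_0$. The starting value is negative, so it can be realized by zero bias and a positive constant input.

It remains to wire the units. Let $\lambda$ be a power of $1/2$ and $\sigma_v=\lambda/\sqrt{\eta_v}$. Unit $v$ becomes a node $v^-$ of weight $\sigma_v$ and a node $v^+$ of weight $1/\sigma_v$, joined by the \textit{main wire} $v^-\to v^+$. Each term $aX_u$, in the formula of a unit $v$ or of an output, becomes a \textit{relay}. This is a node of weight $a$ with one edge from $u^+$ (or from the literal $u$) and one edge to $v^-$ (or to the output). A \textit{constant node} of weight $1/N$ receives all $2N$ literals, and feeds each $v^-$ through a relay of weight $\theta_v$. The outputs have weight $1$. The resulting network has $O(n)$ edges.

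From now on $X_v$ is the actual value of node $v^+$, and
\[
\beta_v=b_{v^-\to v^+}/\sigma_v-\theta_v.
\]
We measure the progress of training by the \textit{time}
\[
t=-t_0+\lambda^{-2}\cdot(\text{total duration of the iterations so far}),
\]
which runs continuously during iterations and stands still otherwise. For the item $(z,c)$ being processed, let $G_v$ be the sum of the coefficient products over those paths from $v^+$ to output $c$ whose edges are all active.

SDA also trains the edges that are not main wires. The next lemma bounds the damage.

\begin{lem}\label{lem:wire}
There is a choice $\lambda=2^{-\poly(n)}$ for which the following hold as long as $t\le t_{\max}$.
\begin{enumerate}
\item[(a)] On every input, $X_v=(\sum_u a_{vu}X_u-\beta_v-\xi_v)_+$ for some $\xi_v\in[0,\delta]$, and \eqref{out} holds with an error of at most $\delta$.
\item[(b)] The edges of a relay are active whenever its source has value at least $\delta$. The constant node has value at least $1/2$, and its edges from true literals are active.
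\item[(c)] During an iteration, $d\beta_v/dt=\eta_vG_v$ if $X_v>0$, and $d\beta_v/dt=0$ otherwise.
\end{enumerate}
\end{lem}
\begin{proof}
Each $g_j$ is a sum, over active paths from $j$ to $c$, of products of weights. Along such a path the factors $\sigma_u$ and $1/\sigma_u$ cancel in pairs, except for the first factor when $j$ is a node $v^+$. Thus $g_{v^+}=G_v/\sigma_v$. The main wire is active exactly when $X_v>0$, and $\lambda^2/\sigma_v^2=\eta_v$. This gives (c).

For all other nodes, $g_j\le Q$ with $Q=2^{\poly(n)}$ independent of $\lambda$. Resets only lower biases, so every edge that is not a main wire has bias at most
\[
b_{\max}=\lambda^2Q\,(t_0+t_{\max}).
\]
A relay of weight $a$ with source value $X$ delivers between $aX-(a+1)b_{\max}$ and $aX$. The constant node has value in $[1-b_{\max},1]$. Since $\delta$ and all relay weights lie between $2^{-\poly(n)}$ and $2^{\poly(n)}$, a small enough $\lambda=2^{-\poly(n)}$ gives (a) and (b).
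\end{proof}

We will use (b) in the following form. A path contributes to $G_v$ if all its units, including $v$, have value at least $\delta$. It does not contribute if one of its units has value $0$.

\section{Training from zero bias}\label{sec:train}

All statements in this section refer to times $t\le t_{\max}$. The proof of the theorem will show that training never gets further.

\begin{lem}\label{lem:first}
At zero bias the network predicts $1$ on every input. The first update consists of one iteration, ends at a time $t_1\in[-2\delta,0]$, and leaves $\beta_v=\beta_v^*+O_n(\delta)$ for all units.
\end{lem}
\begin{proof}
At zero bias $\beta_v=-\theta_v$, so $L\le X_v=O_n(t_0)$ and $U=t_0$. By \eqref{out}, $x_0-x_1=t_0(1+O_n(\eps^3))>0$. The first update therefore has label $0$. Every path contributes to $G_v$ in its first iteration, during which
\[
\beta_v=\beta_v^*+\nu_vt.
\]
For $t\le0$ we have $\beta_v\le\beta_v^*$, so all units except $U$ have value at least $1-O_n(\delta)>\delta$, while $U=(-t-\xi_U)_+$. By lemma \ref{lem:wire}, no edge becomes inactive while $t<-2\delta$. The main wire of $U$ is inactive by time $0$. So the iteration ends at some $t_1\in[-2\delta,0]$.

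At that moment $U\le2\delta$, $V_{01}=3+O_n(\delta)$, and all other votes are $O_n(1)$. Hence $x_1-x_0=3\rho_0+O_n(\rho_1)>0$, and SDA stops. After one iteration the reset changes nothing.
\end{proof}

Next we follow the thresholds through the later updates. The bounds hold both during iterations and after resets.

\begin{lem}\label{lem:drift}
After the first update the following hold on every input $z$.
\begin{enumerate}
\item[(a)] All units have value $O_n(1)$, and $U\le2\delta$. Every unit other than $C$, $U$ and the cells has $\beta_v=\beta_v^*+O_n(\eps)$.
\item[(b)] $C=L-t+O_n(\eps)$. In particular both outputs are positive.
\end{enumerate}
Moreover, there is a number $\kappa=O_n(\eps)$ such that, for $0\le s\le T+1$:
\begin{enumerate}
\item[(c)] An update that is running at time $4s+1-\kappa$ has an iteration that ends in the interval $[4s+1-\kappa,\,4s+1+\kappa]$.
\item[(d)] If a single item $z^s$ is processed throughout $[4s+1+\kappa,\,4s+2+\kappa]$, then at all later times $R_{s\ell}=\ell(z^s)+O_n(\eps)$ for every reader of register $s$.
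\end{enumerate}
\end{lem}
\begin{proof}
No bias ever falls below its value after the first update. This gives the bounds on values in (a), and $\beta_v\ge\beta_v^*-O_n(\delta)$. For a unit other than $C$, $U$ and the cells, every path to an output ends with a coefficient of at most $\eps$. Its threshold therefore rises at rate $O_n(\eps)$, for a time of at most $t_{\max}+1$. This proves (a).

The clock feeds both outputs with coefficient $1$, and its other paths contribute $O_n(\eps)$. Its threshold thus rises at rate $1+O_n(\eps)$ as long as $C\ge\delta$. Since $L-t_{\max}=2$, the value of $C$ stays above $1$. Its main wire remains active and is never reset, which proves (b).

From (a) and (b),
\[
S_{s\ell}=\big(\ell(z)+4s+1-t+O_n(\eps)\big)_+.
\]
We can therefore choose $\kappa=O_n(\eps)$ so that
\begin{equation}\label{select}
\begin{aligned}
S_{s\ell}&\ge\delta&&\text{if } t\le 4s+1+\ell(z)-\kappa,\\
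S_{s\ell}&=0&&\text{if } t\ge4s+1+\ell(z)+\kappa.
\end{aligned}
\end{equation}
For (c), take a literal that is false on the current item. By \eqref{select}, the main wire of its selector is active at the start of the interval and inactive at the end.

For (d), consider the cell $m_{s\ell}$. The path through its selector has coefficient product $\eps^2$, and the paths through a reader contribute $O_n(\eps^3)$. As long as $m_{s\ell}\ge\delta$, its threshold therefore rises at rate $\chi+O_n(\eps)$, where $0\le\chi\le1$. Here $\chi=1$ if $S_{s\ell}\ge\delta$ on the item being processed, and $\chi=0$ if $S_{s\ell}=0$. By \eqref{select}, $\chi=0$ after time $4s+2+\kappa$, whatever the item. The cell starts at $4s+3+O_n(\delta)$, so it stays above $1-O_n(\eps)$ and is never reset.

Whatever the item, $\chi=1$ before time $4s+1-\kappa$. Under the hypothesis of (d), we also have $\chi=\ell(z^s)$ between times $4s+1+\kappa$ and $4s+2-\kappa$. Integrating, at all times after $4s+2+\kappa$,
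\[
m_{s\ell}=(4s+3)-\big(4s+1+\ell(z^s)\big)+O_n(\eps)=2-\ell(z^s)+O_n(\eps).
\]
The reader $R_{s\ell}$ subtracts $1+O_n(\eps)$ from $m_{s\bar\ell}$, leaving $\ell(z^s)+O_n(\eps)$.
\end{proof}

When the conclusion of (d) holds we say that register $s$ \textit{holds} $z^s$. Once registers $0,\ldots,s$ hold items, the hypotheses $H_0,\ldots,H_{2s+2}$ are definite functions of $z$.

\begin{lem}\label{lem:vote}
For $t_1\le t\le5/2$ the network predicts $H_0=0$ on every input. If $0\le s\le T$ and registers $0,\ldots,s$ hold items, then on input $z$ it predicts
\begin{enumerate}
\item[(a)] $H_{2s+1}(z)$ for $4s+5/2\le t\le4s+7/2$, provided $H_{2s}(z)=H_{2s+1}(z)$;
\item[(b)] $H_{2s+2}(z)$ for $4s+7/2\le t\le4s+9/2$, provided $H_{2s+1}(z)=H_{2s+2}(z)$;
\item[(c)] $H_{2s+2}(z)$ for $4s+9/2\le t\le4s+13/2$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{out} and lemma \ref{lem:drift},
\[
x_1-x_0=\sum_r\rho_r(V_{r1}-V_{r0})+O_n(\delta),
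\]
with all votes $O_n(1)$. The first claim follows from $V_{01}=(3-t+O_n(\eps))_+$ and $V_{00}=0$.

Now let $t\ge4s+5/2$. Then $P=(2-2t+O_n(\eps))_+=0$. By induction through the circuit, every signal leading to $H_1,\ldots,H_{2s+2}$ is within $O_n(\eps)$ of its Boolean value. For $1\le r\le2s+2$ we thus have
\[
V_{rk}=\big(5[H_r(z)\ne k]+e_r-5-t+O_n(\eps)\big)_+.
\]
This is exactly zero for $k=H_r(z)$, because $e_r\le4s+7$. Consequently
\[
x_1-x_0=\sum_{r=0}^{2s+2}(-1)^{H_r(z)}\rho_r\big(e_r-t+O_n(\eps)\big)_++O_n(\eps\rho_{2s+2}).
\]
The terms with $e_r\le t-1/2$ are exactly zero. In case (a) this removes all $r<2s$. The term $r=2s+1$ has magnitude at least $\rho_{2s+1}/3$, the term $r=2s$ has the same sign or vanishes, and the rest is $O_n(\eps\rho_{2s+1})$. Case (b) is the same with $2s+2$ in place of $2s+1$. In case (c) only the term $r=2s+2$ survives, and it has magnitude at least $\rho_{2s+2}/3$.
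\end{proof}

The lemma gives no guarantee when two hypotheses disagree during a handover. Definition \eqref{hyp} confines the disagreement in case (b) to the item being learned, and there the stopping rule of SDA settles it.

\begin{proof}[Proof of theorem \ref{thm:main}(a)]
For $-1\le s\le T$, say that training is in \textit{phase} $s$ if
\[
4s+7/2<t\le4s+5+\kappa
\]
and registers $0,\ldots,s$ hold items $z^0,\ldots,z^s\in Z$ with $H_{2i}(z^i)\ne f(z^i)$ for $0\le i\le s$. We show that each update ends in some phase $s$, with the network predicting $H_{2s+2}$ on every input, and that $s$ increases with each update. By lemmas \ref{lem:first} and \ref{lem:vote}, the first update ends in this way with $s=-1$.

\textit{Advancing one phase.} Suppose that in phase $s-1$ SDA is starting or continuing an update on an item $z$ with $H_{2s}(z)\ne f(z)$. Then $s\le T$, since otherwise $z^1,\ldots,z^T,z$ would contradict definition \ref{def:learner}.

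If $s\ge1$, then $H_{2s-1}(z)=H_{2s}(z)$. For $z\ne z^{s-1}$ this is \eqref{hyp}. For $z=z^{s-1}$ we have $H_{2s-1}(z)=H_{2s-2}(z^{s-1})\ne f(z)$, so both values differ from $f(z)$.

By lemma \ref{lem:vote}, applied with $s-1$ (or by its first claim if $s=0$), the prediction on $z$ is wrong from the present time until $4s+5/2$. The outputs are positive, so SDA cannot stop in that interval. The present time is at most $4s+1+\kappa$, and lemma \ref{lem:drift}(d) shows that register $s$ comes to hold $z^s=z$. Now \eqref{hyp} gives $H_{2s+1}(z)=H_{2s}(z)$. By lemma \ref{lem:vote}(a) the prediction stays wrong through time $4s+7/2$. The update therefore continues into phase $s$.

\textit{Stopping.} If $H_{2s+2}(z)\ne f(z)$, the preceding argument applies again, within the same update. It cannot apply beyond phase $T$, so the update reaches a phase $s$ with $z^s=z$ and $H_{2s+2}(z)=f(z)$.

Unless the update has already stopped, lemma \ref{lem:drift}(c), applied to register $s+1$, gives an iteration that ends within $\kappa$ of time $4s+5$. By lemma \ref{lem:vote}(c) the prediction on $z$ is correct at that moment. Hence the update stops in phase $s$, at a time of at most $4T+5+\kappa<t_{\max}$.

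After the reset, the prediction on $z$ is $f(z)=H_{2s+2}(z)$, by the stopping rule and because the reset preserves the values on $z$. On every other input $H_{2s+1}$ and $H_{2s+2}$ agree, so the prediction is $H_{2s+2}$ by lemma \ref{lem:vote}(b,c). The next mistake is therefore a mistake of $H_{2s+2}$, and the induction continues.

Every mistake causes an update, since the outputs are positive. There are only $T+2$ phases, so there are at most $T+2$ mistakes.
\end{proof}

\section{Uniform weights}\label{sec:uniform}

The weights of section \ref{sec:net} vary over many orders of magnitude. We now replace them by graph structure, giving every hidden node the weight $1/2$.

A \textit{halving step} joins a node to a new node by one edge. A \textit{doubling step} joins a node to a new node by eight disjoint paths of two edges. At zero bias these steps multiply a signal by $1/2$ and by $8\cdot\frac12\cdot\frac12=2$. A \textit{line} is a non-empty sequence of steps. Its edges come in groups of one or eight parallel edges. By symmetry, the edges of a group have equal biases and equal outputs throughout training.

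\begin{proof}[Proof of theorem \ref{thm:main}(b)]
We make three replacements.

First, the constant node now receives only $z_1$ and $\bar z_1$, and is followed by a doubling step. The other literals still reach the outputs through the selectors.

Second, every relay weight is a dyadic rational of $\poly(n)$ bits. We replace the relay by parallel lines, one for each nonzero binary digit, whose gains sum to that weight. The last node of each line has an edge to the target of the relay.

Third, write $\sigma_v=2^{-p_v}$. Node $v^-$ now has weight $1/2$, and the main wire is replaced by a \textit{main line} of $p_v-1$ halving steps and then $p_v$ doubling steps, ending at $v^+$. The total gain of the unit is again $1$. The new network has $\poly(n)$ edges.

We claim that a main line behaves like a main wire. Consider one of its groups, with $q$ edges and bias $b$, whose tails carry $\sigma$ times the unit's value when the line has zero bias. Call $b/\sigma$ the normalized bias of the group. Since $((x-b)_+-b')_+=(x-b-b')_+$ for $b'\ge0$, the line subtracts the sum of its normalized biases and rectifies. We define $\beta_v$ as this sum minus $\theta_v$.

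If $X_v=0$, the last group is inactive and no bias in the line moves. If $X_v>0$, all groups are active, so none is reset. The head of an edge in the group above then has $g_j=G_v/(q\sigma)$, and the normalized bias rises at rate $G_v/(q\sigma^2)$. Summing over the groups, $\beta_v$ rises at rate $K(p_v)G_v$, where
\[
K(p)=\sum_{i=1}^{p-1}4^i+\sum_{i=1}^{p}\Big(\frac{4^i}{8}+\frac{4^{i+1}}{8}\Big)=\frac{7\cdot4^p-13}{6}.
\]
Write $\lambda=2^{-p}$, and define time with the factor $K(p)$ in place of $\lambda^{-2}$. Then lemma \ref{lem:wire}(c) holds exactly for all units other than cells. For cells, $\eps^{-2}$ is replaced by
\[
K\big(p+\log_2(1/\eps)\big)/K(p)=\eps^{-2}\big(1+O(\lambda^2)\big).
\]
For small enough $\lambda=2^{-\poly(n)}$, this changes the total rise of a cell's threshold by at most $\delta$. That is within the error terms of lemmas \ref{lem:first} and \ref{lem:drift}.

For an edge outside the main lines, any path from its head passes through units in their entirety. Its rate is therefore again at most $2^{\poly(n)}$, independently of $\lambda$, and its bias is at most $\lambda^2\,2^{\poly(n)}$. Every partial gain along a relay line lies between $2^{-\poly(n)}$ and $2^{\poly(n)}$ and is independent of $\lambda$. So parts (a) and (b) of lemma \ref{lem:wire} hold for small enough $\lambda=2^{-\poly(n)}$. Section \ref{sec:train} now applies, with main lines in place of main wires.
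\end{proof}

\section{Learnable classes}\label{sec:classes}

We say that a network learns a class $F$ with $T$ mistakes if SDA, started from zero bias, makes at most $T$ mistakes on every sequence labeled by a function in $F$. The Littlestone dimension $\mathrm{Ldim}(F)$ equals the smallest mistake bound of any deterministic online algorithm for $F$, with no limit on computation \citep{Lit}.

\begin{cor}\label{cor:ex}
\begin{enumerate}
\item[(a)] A function with a circuit of size $M$ is learned with two mistakes by a network of $O(M+N)$ edges.
\item[(b)] For each $T\ge1$, one network of $O(NT)$ edges learns, with $T+2$ mistakes, every consistently labeled data set in $\{0,1\}^N$ that has at most $T$ distinct items with label $1$.
\item[(c)] Every class $F$ of Boolean functions is learned by some network with $\mathrm{Ldim}(F)+2$ mistakes, and by none with fewer than $\mathrm{Ldim}(F)$.
\end{enumerate}
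\end{cor}
\begin{proof}
For (a), the circuit is a learner with budget $0$. For (b), let $h_s(z)=1$ exactly when $z\in\{z^1,\ldots,z^s\}$. This takes $O(NT)$ gates in total, and each mistake is a new item with label $1$. For (c), apply theorem \ref{thm:main} to an optimal algorithm, and note that SDA with ties broken arbitrarily is itself a deterministic online algorithm.
\end{proof}

Part (a) strengthens the representation theorem of \citet{ESY}: a representation of linear size is reached by training, whatever the order of the data. Part (b) with $T=2^N$ recovers the conclusion of their learning theorem, with the same order of edges but with finite weights and an explicit mistake bound. The next result shows that, up to polynomial factors, theorem \ref{thm:main} accounts for everything SDA can learn.

\begin{thm}\label{thm:char}
For a sequence of classes $F_N$ of functions on $\{0,1\}^N$, the following are equivalent.
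\begin{enumerate}
\item[(i)] $F_N$ has a learner whose size and budget are $\poly(N)$.
\item[(ii)] $F_N$ is learned with $\poly(N)$ mistakes by a network of $\poly(N)$ edges, with hidden weights $1/2$ and output weights $1$.
\item[(iii)] $F_N$ is learned with $\poly(N)$ mistakes by a network of $\poly(N)$ edges, with rational weights of $\poly(N)$ bits.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem \ref{thm:main} shows that (i) implies (ii), and (iii) is weaker than (ii). Assume (iii). SDA with ties broken toward $0$ is an online algorithm with the same mistake bound. To obtain (i) it suffices to carry out polynomially many of its updates exactly, in polynomial time. Each update has polynomially many iterations, so we need only bound the lengths of the numbers.

No bias exceeds the largest node value at zero bias, which is $2^{\poly(N)}$. Let $W$ be the product of the denominators of the weights, and $D$ a common denominator of the current biases. A path uses each weight at most once. Hence node values and edge outputs are integer multiples of $1/(DW)$, and the $g_j$ are integer multiples of $1/W$. During an iteration each active edge output falls at a rate $\gamma/W^2$, for an integer $0\le\gamma\le2^{\poly(N)}$.

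The duration of the iteration is the ratio of some edge output to its positive rate. It is thus an integer multiple of $W/(D\gamma)$, and the new biases have the common denominator $D\gamma$. A reset multiplies the common denominator by at most $W$. Each iteration and each reset therefore adds only $\poly(N)$ bits.
\end{proof}

Finally we turn to depth. When the hidden weights of a layered network tend to zero, \citet[section 6]{ESY} obtain the shallow model
\begin{equation}\label{shallow}
x_k=\sum_{j=1}^{J}\big(\phi_j(z)-b_{j\to k}\big)_+,
\end{equation}
where the $\phi_j$ are fixed sums of literals. For their sparse expander networks, with $d$ hidden layers and growth factor $g$, we have $J=2Ng^d$, and each $\phi_j$ is a sum of $2^d$ literals, with repetitions allowed.

We use the theorem of \citet{For} that a real matrix with the sign pattern $(-1)^{a\cdot z}$, for $a,z\in\{0,1\}^N$, has rank at least $2^{N/2}$. Limiting fixed-feature classifiers in this way is standard; see also \citet{BES}.

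\begin{thm}\label{thm:parity}
One network of $O(N^3)$ edges learns the class of all parity functions $z\mapsto a\cdot z \bmod 2$ with $N+2$ mistakes. In contrast, suppose that each parity is predicted correctly on all inputs by some setting of the biases in \eqref{shallow}. If every $\phi_j$ takes at most $K$ values, then $JK\ge2^{N/2}$. For expander networks with $g\ge2$ this gives $J\ge2^{N/4}$.
\end{thm}
\begin{proof}
We use the familiar learner based on Gaussian elimination over $\mathrm{GF}(2)$ (cf.\ \citealp{HSW}). It keeps a vector $a'$ consistent with its past mistakes, and $N$ vectors that span the space orthogonal to those items. It predicts $a'\cdot z$. At a mistake, $a-a'$ lies in this space and $(a-a')\cdot z=1$, so some spanning vector $u$ has $u\cdot z=1$. Take the first such $u$, replace $a'$ by $a'+u$, and replace each spanning vector $u'$ by $u'+(u'\cdot z)u$. This takes $O(N^2)$ gates and lowers the dimension by one. Theorem \ref{thm:main} applies with $T=N$ and $M=O(N^3)$.

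In the model \eqref{shallow}, $x_1-x_0$ always lies in the span of the indicator functions of the level sets of the $\phi_j$. There are at most $JK$ of these. The matrix whose row $a$ lists $x_1-x_0$, for biases that predict parity $a$, has the sign pattern $(-1)^{a\cdot z}$ and rank at most $JK$. Forster's theorem gives $JK\ge2^{N/2}$. For the expander networks we may take $K=2^d+1\le J$.
\end{proof}

\section{Discussion}

Positive weights, zero initial biases and irreversible updates do not restrict what can be learned, once the graph may be chosen to suit the class. The preference for the shallow limit seen in the experiments of \citet{ESY} is therefore not forced by monotone training. There are deep networks on which SDA learns classes that the shallow limit of those experiments cannot represent at any polynomial size.

Our networks are not practical designs. Like those in other universality theorems, they are built around a given algorithm. They also need arithmetic with polynomially many bits, because the margins between the outputs can be exponentially small. The results concern SDA with its ultra-conservative stopping rule, and say nothing about the exact norm-minimizing update that drives an output to zero.

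Several questions remain. The constant in theorem \ref{thm:rep} lies between $1/2$ and $2$. One extra mistake in theorem \ref{thm:main} is unavoidable, since \textsc{xor} has a learner with budget $0$ and a network at zero bias is linear. We do not know whether the second is needed. The most interesting question is whether the weight $1/2$ can be replaced by the balanced weights of \citet{ESY}, where the weight of a node is the inverse geometric mean of its in-degree and out-degree. Our doubling steps amplify signals to shield most edges from training. Balanced weights rule out such steps, so a different method of protection would be needed.

\end{document}
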